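# Sharp Error Bounds and Worst-Case Iteration Counts for the Proximal Column Generation Method in Nonconvex Conic Optimization

Claude

*Autonomous unpublished manuscript*

We study Auslender's proximal extension of the column generation method (PECGM) for conic programs with continuous data on a compact convex set of diameter $d_Q$, under Slater's condition. For a proximal parameter $\gamma>0$, the known error bound contains a quadratic term that does not vanish as the problem approaches a convex one. We prove that the master values approach the Lagrangian dual value up to $\min\{\gamma d_Q^2/2,\ d_Q\sqrt{2\gamma\bar\rho}\}$, where $\bar\rho$ bounds the lack of convexity of the Lagrangian, and that this bound cannot be lowered. The constraints need not be convex.

With $m\ge2$ constraints and sufficiently accurate subproblems, the bound is reached within $\delta$ after $O(\delta^{-m})$ iterations, whatever the number of variables. The count drops to $O(\delta^{-(m+1)/2})$ when the constraint map is cone-convex and Lipschitz. Both exponents are attained on convex problems, for suitable choices among the optimal multipliers of the master programs.

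*Keywords:* Conic programming, column generation, proximal method, duality gap, lack of convexity, iteration complexity

## 1. Introduction

Let $Q\subset\mathbb R^n$ be compact and convex with diameter $d_Q>0$, and let $f:Q\to\mathbb R$ and $F:Q\to\mathbb R^m$ be continuous. Let $K\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior and dual cone $K_*$. We write $a\preceq_K b$ for $b-a\in K$, and study

$$(P)\quad v_P=\min\{f(x)\mid x\in C\},\qquad C=\{x\in Q\mid F(x)\preceq_K0\},$$

together with its dual

$$(D)\quad v_D=\sup\{\theta(u)\mid u\in K_*\},\qquad \theta(u)=\min_{x\in Q}L(x,u),\quad L(x,u)=f(x)+\langle u,F(x)\rangle .$$

Slater's condition is assumed throughout.

Magnanti, Shapiro and Wagner [10] showed that the Dantzig–Wolfe column generation method [4] solves $(D)$ even for nonconvex data. Each of its columns is a global minimizer of $L(\cdot,u^k)$. Auslender [2] extended the method to cones and added to the subproblem the term $\frac\gamma2\|x-y^k\|^2$, where $y^k$ is the primal point given by the master program. For smooth data and large $\gamma$, the subproblems of the resulting method, **PECGM**, are convex.

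Let $\rho(f)$ be the lack of convexity of Aubin and Ekeland [1]. The main theorem of [2], Theorem 3.3, concerns the limit points $y_\infty$ of $\{y^k\}$. Its primal estimates are stated under an assumption $(H)$, which allows nonconvexity only in scalar inequality constraints. For $\gamma=0$ it gives $f(y_\infty)\le v_D+\rho(f)$. For $\gamma>0$ and $K$-convex $F$ it gives

$$f(y_\infty)\le v_P+\rho(f)+\tfrac\gamma2 d_C^2,\tag{1}$$

where $d_C$ is the diameter of $C$. Three questions remain.

The first is the true price of the proximal term. The last term of (1) stays the same as $\rho(f)\to0$, although the method is exact on convex problems. Moreover, for $\gamma>0$ the theorem gives no comparison with $v_D$ and no optimality statement for the multipliers. Put

$$\psi(d,\rho)=\min\Big\{\tfrac\gamma2d^2,\ d\sqrt{2\gamma\rho}\Big\}.\tag{2}$$

In Section 3 we prove, without $(H)$, that limit points satisfy

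$$f(y_\infty)\le v_D+\rho(f)+\psi(d_Q,\bar\rho),\qquad \theta(u_\infty)\ge v_D-\psi(d_Q,\bar\rho).$$

Here $\bar\rho$ is an explicit bound on the lack of convexity of the Lagrangian, equal to $\rho(f)$ when $F$ is $K$-convex. Section 4 shows that the first estimate cannot be improved.

The second question is the speed of the method, since the proof in [2] is a compactness argument. For $\gamma>0$, $m\ge2$ and sufficiently accurate subproblems, we show that the above bounds hold within $\delta$ after $O(\delta^{-m})$ iterations, the dual one at some multiplier already generated. If $F$ is $K$-convex and Hölder continuous of order $\mu\in[0,1]$, then

$$O\big(\delta^{-1-(2-\mu)(m-1)/2}\big)$$

iterations suffice. The constants do not involve $n$. In Section 4 we construct, for every $K$ and $\mu$, convex problems and admissible runs that need this many iterations.

The third question is whether another use of the same subproblems could avoid the square root in (2). In high dimension it cannot, unless exponentially many subproblems are solved. As $\rho/(\gamma d_Q^2)\to0$, at most a factor 2 can be gained (Proposition 4.3).

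We know of no earlier convergence rate for **PECGM** with $\gamma>0$. For $\gamma=0$ the multipliers follow Kelley's cutting plane method [8], whose slowness is shown by examples going back to Nemirovski ([7], Chapter XV; [11], Example 3.3.1). From these we borrow the idea of moving degenerate master solutions around a sphere. Oustry and Cerulli [13] obtain an $O(1/k)$ rate for cutting planes with a strongly convex objective. Here that would correspond to regularizing the multipliers, which **PECGM** does not do. Dubois-Taine et al. [5] recover duality gap bounds at explicit rates for separable problems with affine constraints, using other algorithms that minimize the Lagrangian globally.

The test point in Lemma 3.2 is a standard device (see [12]), and square roots of errors are familiar from inexact proximal methods [14]. Our counting argument is in the spirit of Dudley's approximation of convex bodies [6]. Proposition 4.3 adapts to proximal subproblems the hidden direction technique used for approximately convex functions in [9] and [15].

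## 2. Theoretical results

### 2.1. Preliminaries

All norms are Euclidean. The map $F$ is called $K$-convex if $\langle u,F\rangle$ is convex on $Q$ for every $u\in K_*$. We use the standard formula

$$\operatorname{dist}(z,-K)=\max\{\langle u,z\rangle\mid u\in K_*,\ \|u\|\le1\}.\tag{3}$$

For $g$ continuous on $Q$, the lack of convexity [1] is

$$\rho(g)=\sup\Big\{g\Big(\sum_j\lambda_jx_j\Big)-\sum_j\lambda_jg(x_j)\Big\},$$

the supremum being over all finite convex combinations of points of $Q$. The functional $\rho$ is nonnegative, subadditive and positively homogeneous. It vanishes exactly on convex functions, and adding an affine function does not change it. Also $\rho(g)\le\max g-\min g$. Hence

$$|\rho(g)-\rho(h)|\le2\max_Q|g-h|.\tag{4}$$

### 2.2. Lack of convexity with respect to a cone

Assumption $(H)$ serves in [2] to define a vector $\rho(F)$ componentwise. Scalarization makes it unnecessary.

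**Definition 2.1.** $\rho_K(F)=\sup\{\rho(\langle u,F\rangle)\mid u\in K_*,\ \|u\|\le1\}$.

This number is finite, and it is zero exactly when $F$ is $K$-convex.

**Lemma 2.2.** *For $u\in K_*$ we have $\rho(L(\cdot,u))\le\rho(f)+\|u\|\rho_K(F)$. If $y=\sum_j\lambda_jx_j$ is a convex combination of points of $Q$ with $\sum_j\lambda_jF(x_j)\preceq_K0$, then*

$$\langle u,F(y)\rangle\le\rho(\langle u,F\rangle)\quad\forall u\in K_*,\qquad \operatorname{dist}(F(y),-K)\le\rho_K(F).\tag{5}$$

*Proof.* The first claim follows from subadditivity and homogeneity. Next,

$$\langle u,F(y)\rangle\le\sum_j\lambda_j\langle u,F(x_j)\rangle+\rho(\langle u,F\rangle),$$

and the sum is nonpositive. The last inequality follows from (3). □

Under $(H)$ one has $\rho(\langle u,F\rangle)\le\langle u,\rho(F)\rangle$, so (5) contains the estimate $F(y)\preceq_K\rho(F)$ of [2].

### 2.3. A counting lemma

For $a\ge0$ set

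$$\chi_m(a)=(1+a)^{(m-1)/2}\ \text{ if } m\ge2,\qquad \chi_1(a)=\log_2(2+a).$$

The symbol $c_m$ stands for positive constants depending only on $m$.

**Lemma 2.3.** *Let $U,\Gamma>0$ and $0<\eta\le H$. Let $I$ be a finite set of integers. For $k\in I$, let $\alpha_k\in\mathbb R$ and $u^k,g_k\in\mathbb R^m$ with $\|u^k\|\le U$ and $\|g_k\|\le\Gamma$. Suppose that for all $k,l\in I$ and $s\in[0,1]$,*

$$\alpha_l-\alpha_k-s\langle g_k,u^l-u^k\rangle\le\begin{cases}-s\eta&\text{if } l>k,\\ H-s\eta&\text{if } l<k.\end{cases}\tag{6}$$

*Then $|I|\le c_m\,(H/\eta)\,\chi_m(U\Gamma/\eta)$.*

*Proof.* Put $\Gamma_j=2^j\eta/(4U)$ and split $I$ into

$$I_0=\{k\mid\|g_k\|\le\Gamma_0\},\qquad I_j=\{k\mid\Gamma_j/2<\|g_k\|\le\Gamma_j\},\quad j\ge1.$$

By (6) with $s=0$, all the $\alpha_k$ lie in an interval of length $H$. By (6) with $s=1$, we have $\alpha_l\le\alpha_k-\eta/2$ whenever $k\in I_0$ and $l>k$. Thus $|I_0|\le3H/\eta$.

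Fix $j\ge1$, and set

$$c=\Gamma_j/U,\qquad \varrho=\sqrt{\eta/(2c)}=2^{(1-j)/2}U.$$

To each $k\in I_j$ associate the function $q_k(z)=\alpha_k-\frac c2\|z-u^k\|^2$ and the cylinder

$$T_k=\Big\{u^k-\frac sc\,g_k+\xi\ \Big|\ \tfrac12\le s\le1,\ \xi\perp g_k,\ \|\xi\|\le\varrho\Big\}.$$

This cylinder has length at least $U/4$, and it lies in the ball of radius $3U$ about the origin.

Let $z\in T_k$ have parameters $(s,\xi)$, let $l\in I_j$, and put $h=u^l-u^k$. Then

$$q_l(z)-q_k(z)=\alpha_l-\alpha_k-s\langle g_k,h\rangle+c\langle\xi,h\rangle-\tfrac c2\|h\|^2 .$$

The last two terms add up to at most $c\varrho^2/2=\eta/4$. Since $s\ge1/2$, (6) gives, for $z\in T_k$,

$$q_l(z)-q_k(z)\le-\eta/4\ \ \text{ if } l>k,\qquad q_l(z)-q_k(z)\le H-\eta/4\ \ \text{ if } l<k.$$

Suppose that $z$ belongs to $T_{k_1},\dots,T_{k_p}$, with $k_1<\dots<k_p$ and $p\ge2$. Apply the first inequality to consecutive indices, and the second with $k=k_p$, $l=k_1$. This gives

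$$(p-1)\eta/4\le q_{k_1}(z)-q_{k_p}(z)\le H-\eta/4 .$$

So no point lies in more than $4H/\eta$ cylinders. Let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\omega_0=1$. Comparing volumes, we get

$$|I_j|\,\frac U4\,\omega_{m-1}\varrho^{m-1}\le\frac{4H}\eta\,\omega_m(3U)^m,$$

and therefore $|I_j|\le c_m(H/\eta)\,2^{j(m-1)/2}$.

Finally, $I_j$ is empty unless $2^j<8U\Gamma/\eta$. The sum over $j$ is geometric when $m\ge2$. When $m=1$ it has at most $3+\chi_1(U\Gamma/\eta)$ terms. □

## 3. Error bounds and iteration counts for the proximal method

We recall the algorithm of [2].

**PECGM:** Fix $\gamma\ge0$ and tolerances $\epsilon_k\ge0$ tending to $0$. Start from $x_1\in Q$ with $-F(x_1)\in\operatorname{int}K$. Given $x_1,\dots,x_k$:

*Step 1:* Find an optimal solution $\lambda^k$ of

$$\alpha_k=\min\Big\{\sum_{j=1}^k\lambda_jf(x_j)\ \Big|\ \sum_{j=1}^k\lambda_jF(x_j)\preceq_K0,\ \sum_{j=1}^k\lambda_j=1,\ \lambda\ge0\Big\},$$

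and put $y^k=\sum_j\lambda^k_jx_j$. Find a maximizer $u^k$ over $K_*$ of $\theta_k(u)=\min_{j\le k}L(x_j,u)$.

*Step 2:* Find $x_{k+1}\in Q$ such that

$$L(x_{k+1},u^k)+\tfrac\gamma2\|x_{k+1}-y^k\|^2\le L(x,u^k)+\tfrac\gamma2\|x-y^k\|^2+\epsilon_k\qquad\forall x\in Q.\tag{7}$$

By conic duality, $u^k$ exists and $\theta_k(u^k)=\alpha_k$ ([2], Remark 3.1). A *run* is any sequence obeying these rules. It is *exact* if every $\epsilon_k$ is zero.

Choose positive numbers $B\ge\max_Qf-\min_Qf$ and $M\ge\max_Q\|F\|$. Choose $r>0$ such that $K$ contains the closed ball of radius $r$ about $-F(x_1)$. Set

$$U=B/r,\qquad V=B+UM+\gamma d_Q^2,\qquad \bar\rho=\rho(f)+U\rho_K(F),\qquad \bar\psi=\psi(d_Q,\bar\rho),$$

and define the gap $\Delta_k=\alpha_k-\theta(u^k)$.

**Lemma 3.1.** *For every $k$, the point $y^k$ satisfies (5), and*

$$\theta(u^k)\le v_D\le\alpha_{k+1}\le\alpha_k,\qquad f(y^k)\le\alpha_k+\rho(f).$$

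*Moreover $\|u^k\|\le U$, $\rho(L(\cdot,u^k))\le\bar\rho$ and $\Delta_k\le V$.*

*Proof.* The chain of inequalities follows from $\theta\le\theta_{k+1}\le\theta_k$. The statements on $y^k$ follow from Lemma 2.2 and the definition of $\rho(f)$. Since

$$\min_Qf=\theta(0)\le\alpha_k\le L(x_1,u^k)\le f(x_1)-r\|u^k\|,$$

we have $\|u^k\|\le U$. Lemma 2.2 then bounds $\rho(L(\cdot,u^k))$. Finally, $\alpha_k\le f(x_1)$ and $\theta(u^k)\ge\min_Qf-UM$. □

Let $\iota(t)=1$ for $t<1$, and $\iota(1)=0$.

**Lemma 3.2.** *For all $x\in Q$ and $t\in(0,1]$,*

$$\begin{aligned}L(x_{k+1},u^k)+\tfrac\gamma2\|x_{k+1}-y^k\|^2\le{}&\alpha_k-t\,[\alpha_k-L(x,u^k)]+\tfrac\gamma2t^2\|x-y^k\|^2\\&+\epsilon_k+\iota(t)\,\rho(L(\cdot,u^k)).\end{aligned}\tag{8}$$

*If $F$ is $K$-convex, the last term may be replaced by $\iota(t)\rho(f)+(1-t)\langle u^k,F(y^k)\rangle$.*

*Proof.* Apply (7) at $z=(1-t)y^k+tx$. For $t=1$ this is the claim.

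For $t<1$, the point $z$ is a convex combination of $x_1,\dots,x_k,x$. Since $\sum_j\lambda_j^kL(x_j,u^k)\le\alpha_k$, we have

$$L(z,u^k)\le(1-t)\alpha_k+tL(x,u^k)+\rho(L(\cdot,u^k)).$$

If $F$ is $K$-convex, add instead the two inequalities

$$f(z)\le(1-t)\alpha_k+tf(x)+\rho(f),$$

$$\langle u^k,F(z)\rangle\le(1-t)\langle u^k,F(y^k)\rangle+t\langle u^k,F(x)\rangle.\qquad\square$$

For $0<\delta\le V$, let $N(\delta)$ be the total number of indices $k$ such that

$$\Delta_k>\bar\psi+\delta\qquad\text{and}\qquad\epsilon_k\le\delta^2/(4V).$$

**Theorem 3.3.** *Consider any run of* **PECGM**.

*i) Let $\gamma\ge0$ and $\alpha_\infty=\lim\alpha_k$. Let $(y_\infty,u_\infty)$ be a limit point of the bounded sequence $\{(y^k,u^k)\}$, and put $\rho_\infty=\rho(L(\cdot,u_\infty))\le\bar\rho$. Then $y_\infty$ satisfies (5), and*

$$\alpha_\infty\le L(x,u_\infty)+\psi(\|x-y_\infty\|,\rho_\infty)\qquad\forall x\in Q.\tag{9}$$

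*Consequently*

$$\theta(u_\infty)\le v_D\le\alpha_\infty\le\theta(u_\infty)+\psi(d_Q,\rho_\infty),\tag{10}$$

$$f(y_\infty)\le v_D+\rho(f)+\psi(d_Q,\rho_\infty),\tag{11}$$

$$f(y_\infty)\le f(x)+\rho(f)+\psi(\|x-y_\infty\|,\rho_\infty)\qquad\forall x\in C.\tag{12}$$

*ii) Let $\gamma>0$. Then*

$$N(\delta)\le c_m\,\frac V\delta\ \chi_m\Big(\frac{V^2}{\delta(\bar\psi+\delta)}\Big).\tag{13}$$

*In particular, $N(\delta)\le c_m(V/\delta)^m$ when $m\ge2$.*

*iii) Let $\gamma>0$. Suppose that $F$ is $K$-convex and that $\|F(x)-F(x')\|\le G\|x-x'\|^\mu$ for distinct $x,x'\in Q$, where $\mu\in[0,1]$. Put $\kappa=1+(UG/V)(V/\gamma)^{\mu/2}$. Then*

$$N(\delta)\le c_m\,\frac V\delta\ \chi_m\big(\kappa\,(V/\delta)^{2-\mu}\big).\tag{14}$$

*Proof.* *i)* Take a subsequence along which $(y^k,u^k,x_{k+1})\to(y_\infty,u_\infty,x_\infty)$. The inequalities (5) pass to the limit.

For fixed $j$ and all $k\ge j$ we have $\alpha_k\le L(x_j,u^k)$. Hence $\alpha_\infty\le L(x_j,u_\infty)$ for every $j$, and so $\alpha_\infty\le L(x_\infty,u_\infty)$. By (4), $\rho(L(\cdot,u^k))\to\rho_\infty$ along the subsequence. Fix $x\in Q$ and put $d=\|x-y_\infty\|$. Passing to the limit in (8) gives

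$$\alpha_\infty-L(x,u_\infty)\le\tfrac\gamma2td^2+\iota(t)\rho_\infty/t\qquad\forall t\in(0,1].$$

The choice $t=1$ gives the bound $\gamma d^2/2$. If $d\sqrt{2\gamma\rho_\infty}<\gamma d^2/2$, then $t_*=d^{-1}\sqrt{2\rho_\infty/\gamma}$ is less than $1/2$, and letting $t\downarrow t_*$ gives the bound $d\sqrt{2\gamma\rho_\infty}$. This proves (9).

Taking for $x$ a minimizer of $L(\cdot,u_\infty)$ yields (10). Then (11) and (12) follow from $f(y_\infty)\le\alpha_\infty+\rho(f)$ and from $L(x,u_\infty)\le f(x)$ on $C$.

*ii)* For $\sigma=2^i\delta$, $i=0,1,\dots$, let $I$ be any nonempty finite set of indices counted by $N(\delta)$ such that

$$\bar\psi+\sigma<\Delta_k\le H:=\bar\psi+2\sigma .$$

Then $\bar\psi+\sigma\le V$. Define

$$t=\begin{cases}1&\text{if }\bar\psi=\gamma d_Q^2/2,\\ \min\{1,(\bar\psi+\sigma)/(\gamma d_Q^2)\}&\text{otherwise,}\end{cases}\qquad\qquad\eta=\frac{t\sigma}4 .$$

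We claim that

$$t(\bar\psi+\sigma)-\tfrac\gamma2t^2d_Q^2-\iota(t)\bar\rho\ge2\eta.\tag{15}$$

There are three cases.

- If $\bar\psi=\gamma d_Q^2/2$, the left side equals $\sigma$.
- If $\bar\psi+\sigma\ge\gamma d_Q^2$, then $t=1$ and the left side is at least $(\bar\psi+\sigma)/2$.
- Otherwise $\bar\rho=\bar\psi^2/(2\gamma d_Q^2)$, and the left side equals $\sigma(2\bar\psi+\sigma)/(2\gamma d_Q^2)\ge t\sigma/2$.

This proves (15). In all cases $t\ge(\bar\psi+\sigma)/V$. Hence, for $k\in I$,

$$\eta\ge\frac{\sigma(\bar\psi+\sigma)}{4V}\ge\frac{\delta^2}{4V}\ge\epsilon_k,\qquad 1\le\frac H\eta\le\frac{8V}\sigma.\tag{16}$$

Use (8) with $x$ a minimizer of $L(\cdot,u^k)$. By (15) and (16),

$$L(x_{k+1},u^k)\le\alpha_k-\eta-\tfrac\gamma2\|x_{k+1}-y^k\|^2\qquad\forall k\in I.\tag{17}$$

With $g_k=F(x_{k+1})$, it follows that

$$\theta_{k+1}(u)\le\alpha_k-\eta+\langle g_k,u-u^k\rangle\qquad\forall u\in K_*.\tag{18}$$

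We also have $\theta_{k+1}\le\alpha_k$ on $K_*$. A convex combination of the two bounds gives

$$\theta_{k+1}(u^l)\le\alpha_k-s\eta+s\langle g_k,u^l-u^k\rangle\qquad\forall k,l\in I,\ s\in[0,1].$$

If $l>k$, the left side is at least $\theta_l(u^l)=\alpha_l$. If $l<k$, it is at least $\theta(u^l)\ge\alpha_l-H$. Thus (6) holds. By Lemma 2.3 and (16), for any $\Gamma>0$ bounding the norms $\|g_k\|$,

$$|I|\le c_m\,\frac V{2^i\delta}\ \chi_m(U\Gamma/\eta).\tag{19}$$

Here we may take $\Gamma=M$, and $UM/\eta\le4V^2/(\delta(\bar\psi+\delta))$. Summing (19) over $i$ proves (13).

*iii)* We keep the notation of *ii)* and obtain (18) with a shorter vector $g_k$. Fix $k\in I$, and put

$$d=\|x_{k+1}-y^k\|,\qquad \eta'=\eta+\gamma d^2/2 .$$

Since $\bar\rho=\rho(f)$, the second form of Lemma 3.2 strengthens (17) to

$$L(x_{k+1},u^k)\le\alpha_k-\eta'+(1-t)\langle u^k,F(y^k)\rangle .$$

By (5), $\langle u,F(y^k)\rangle\le0$ for $u\in K_*$. Therefore

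$$L(x_{k+1},u)\le\alpha_k-\eta'+\langle b,u-u^k\rangle\quad\forall u\in K_*,\qquad b=F(x_{k+1})-(1-t)F(y^k).$$

Combine this bound, with weight $\eta/\eta'$, and the bound $\theta_{k+1}\le\alpha_k$. The result is (18) with $g_k=(\eta/\eta')\,b$.

Put $d_0=\sqrt{2\eta/\gamma}$, so that $\eta/\eta'=1/(1+(d/d_0)^2)$. Since $\|b\|\le tM+Gd^\mu$ and $a^\mu\le1+a^2$ for $a\ge0$, we get

$$\|g_k\|\le\Gamma:=tM+G\,(2\eta/\gamma)^{\mu/2}.$$

Using $\eta=t\sigma/4$ in the first term and $\eta\ge\delta^2/(4V)$ in the second,

$$\frac{U\Gamma}\eta\le\frac{4V}\delta+\frac{4UG}V\Big(\frac V{2\gamma}\Big)^{\mu/2}\Big(\frac V\delta\Big)^{2-\mu}\le4\kappa\Big(\frac V\delta\Big)^{2-\mu}.$$

Summing (19) over $i$ proves (14). □

**Corollary 3.4.** *Let $m\ge2$, $\gamma>0$ and $\epsilon_k=O(k^{-2})$. Then*

$$\max_{j\le k}\theta(u^j)\ge v_D-\bar\psi-O(k^{-1/m}),\qquad f(y^k)\le v_D+\rho(f)+\bar\psi+O(k^{-1/m}),$$

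*with constants depending only on $m$, $V$ and $\sup_kk^2\epsilon_k$. If $F$ is $K$-convex and Lipschitz, then $k^{-1/m}$ may be replaced by $k^{-2/(m+1)}$, and the constants also depend on $\kappa$.*

*Proof.* Only $O(1/\delta)$ indices violate $\epsilon_k\le\delta^2/(4V)$. Once $k$ exceeds their number plus $N(\delta)$, some $j\le k$ has $\Delta_j\le\bar\psi+\delta$. Then $\theta(u^j)\ge v_D-\bar\psi-\delta$ and $\alpha_k\le\alpha_j\le v_D+\bar\psi+\delta$. Conclude with Lemma 3.1 and (13) or (14). □

**Remark 3.5.** Part *i)* contains the primal estimates of [2], Theorem 3.3. For $\gamma=0$ we have $\psi=0$. For $\gamma>0$, (12) implies inequality (21) of [2]. If $F$ is $K$-convex, then $y_\infty\in C$, and (1) improves to

$$f(y_\infty)\le v_P+\rho(f)+\min\Big\{\tfrac\gamma2d_C^2,\ d_C\sqrt{2\gamma\rho(f)}\Big\}.\tag{20}$$

If $f$ is convex as well, then $y_\infty$ solves $(P)$ and $u_\infty$ solves $(D)$, for every $\gamma\ge0$.

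## 4. Sharpness of the estimates

We first show that the function $\psi$ cannot be lowered.

**Proposition 4.1.** *Let $\gamma,d_0,\rho>0$ and $\beta<\psi(d_0,\rho)$. There is a problem with $n=2$, $K=\mathbb R_+$, $F$ linear, $d_Q=d_0$ and $\rho(f)=\rho$, and a starting point, such that every exact run satisfies*

$$\alpha_k\ge v_P+\beta,\qquad f(y^k)\ge v_P+\rho+\beta\qquad\forall k\ge2 .$$

*Proof.* Choose $a$ with $0<a<\min\{\sqrt{2\gamma\rho},\gamma d_0/2\}$ and $ad_0>\beta$. For small $h>0$, the number $\ell=\sqrt{d_0^2-4h^2}$ satisfies

$$a\ell>\beta,\qquad\rho-\frac{a^2}{2\gamma}>\frac\gamma2h^2,\qquad\frac\gamma2\ell^2-a\ell>\frac\gamma2h^2.\tag{21}$$

Let $Q=[0,\ell]\times[-h,h]$, with points $x=(s,w)$. Put

$$S=\{(0,-h),(0,h),(\ell,0)\},\qquad q(x)=-as+\tfrac\gamma2\|x\|^2,\qquad\phi(x)=\min\{\rho,\Lambda\operatorname{dist}(x,S)\}.$$

Here $\Lambda$ exceeds the Lipschitz constant of $q$ on $Q$ and is large enough that $\phi(0)=\rho$. Define

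$$f(x)=\phi(x)-as-2\gamma hw,\qquad F(x)=w,\qquad x_1=(0,-h).$$

We have $0\le\phi\le\rho$, and the origin is the midpoint of two zeros of $\phi$. Hence $\rho(f)=\rho$.

The minimizers of $q+\phi$ on $Q$ are exactly $(0,\pm h)$, with value $\gamma h^2/2$. Indeed, where $\phi=\rho$ we have $q+\phi>\gamma h^2/2$ by (21). At any other $x\notin S$, the value $q(x)+\phi(x)$ exceeds the value of $q$ at a nearest point of $S$. Finally, $q(\ell,0)>\gamma h^2/2$.

At the first iteration $u^1=0$, and Step 2 minimizes $q+\phi-\gamma hw$ up to a constant. So $x_2=(0,h)$. With the columns $(0,\pm h)$, Step 1 necessarily gives $\alpha_k=0$, $y^k=0$ and $u^k=2\gamma h$. Step 2 then minimizes $q+\phi$ and returns one of the same two columns. Thus $\alpha_k=0$ and $f(y^k)=\rho$ for all $k\ge2$, whereas $v_P\le f(\ell,0)=-a\ell<-\beta$. □

Next we show that for $m\ge2$ the exponent in (14) is exact. The case $\mu=0$ shows the same for the bound $c_m(V/\delta)^m$. We take $\gamma=1$; other values are obtained by multiplying $f$ and $F$ by $\gamma$.

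**Proposition 4.2.** *For every cone $K\subset\mathbb R^m$ as above there are $r,c_K>0$ with the following property. For each $\mu\in[0,1]$ and $0<\delta\le1/4$, there is a problem with $n=m+2$, $f$ convex, $F$ linear, $d_Q\le2$ and constants $B=4$, $M=2$, $G=3$, $r$, which has an exact run with $\gamma=1$ such that*

$$f(y^k)-v_P=\alpha_k-v_D\ge\delta/2\qquad\text{for all }k\le c_K\,\delta^{-1-(2-\mu)(m-1)/2}.$$

*Proof.* Fix a unit vector $e\in\operatorname{int}K$, and put $A=\delta^{\mu-1}$ and $\zeta=\delta^{2-\mu}$. Let

$$Q=\{(s,\tau,w)\in[0,1]^2\times\mathbb R^m\mid\|w\|\le\delta\},\qquad x_1=(0,1,0),$$

$$f=-\delta s+2\tau+A\|w\|,\qquad F=Aw-\tau e .$$

The values of $B$ and $M$ are valid because $A\delta\le1$. The value of $G$ is valid because $A\|w-w'\|\le2\|w-w'\|^\mu$ on $Q$. The number $r$ depends only on $e$ and $K$. Also $v_P=v_D=-\delta$, and

$$L(x,u)=-\delta s+(2-\langle u,e\rangle)\tau+A(\|w\|+\langle u,w\rangle).$$

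For a unit vector $\omega\in K_*$, put

$$p_i=(i\delta,0,0),\qquad z_{i,\omega}=((i+1)\delta,0,-\delta\omega).$$

Step 2 separates in $s$, $\tau$ and $w$. The first iteration has $u^1=0$ and gives $x_2=p_1$. If $y^k=p_i$ and $(i+1)\delta\le1$, then Step 2 returns

- $p_{i+1}$ when $u^k=0$;
- $z_{i,\omega}$ when $u^k=(1+\zeta)\omega$, because $A\zeta=\delta$.

For $\|u\|\le1+\zeta$ we have $L(x_1,u)\ge0$ and

$$L(p_j,u)=-j\delta^2,\qquad L(z_{j,\omega},u)=\delta^2\Big[-(j+1)+\frac{1-\langle u,\omega\rangle}\zeta\Big].$$

Hence

$$L(z_{j,\omega},u)\ge-(j+2)\delta^2,\qquad\text{and}\qquad L(z_{j,\omega},u)\ge-j\delta^2\ \text{ if }\langle u,\omega\rangle\le1-\zeta.\tag{22}$$

Let $\Omega$ be a maximal $2\sqrt\zeta$-separated set of unit vectors of $K_*$. Since $K$ is pointed, $K_*$ has nonempty interior. Comparing surface measures gives $|\Omega|\ge c'_K\zeta^{-(m-1)/2}$. Distinct $\omega,\omega'\in\Omega$ satisfy

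$$\langle(1+\zeta)\omega,\omega'\rangle\le(1+\zeta)(1-2\zeta)\le1-\zeta.\tag{23}$$

The run proceeds in stages $i=1,\dots,\lfloor1/(2\delta)\rfloor$. Stage $i$ begins when $p_i$ has been generated, and $y^k=p_i$ throughout the stage. If $i$ is odd, we use the multipliers $(1+\zeta)\omega$, $\omega\in\Omega$, one after another, and then the multiplier $0$. If $i$ is even, we use only $0$. In both cases the stage ends by generating $p_{i+1}$.

We must check that these choices solve Step 1. The column $p_i$ is feasible, with value $-i\delta^2$. By weak duality, it suffices to show that $L(x,u^k)\ge-i\delta^2$ for every column $x$ already present.

- This is clear for $x_1$ and for $p_j$ with $j\le i$.
- If $u^k=0$, the second inequality of (22) covers every $z_{j,\omega'}$.
- If $u^k=(1+\zeta)\omega$, then $i$ is odd. So each column $z_{j,\omega'}$ has either $j\le i-2$, or $j=i$ and $\omega'\ne\omega$. The first case is covered by the first inequality of (22), and the second by (23) and the second inequality of (22).

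During stage $i$ the error is $\delta-i\delta^2\ge\delta/2$, and at the first iteration it is larger. There are at least $1/(8\delta)$ odd stages, each with more than $|\Omega|$ iterations. The claim follows. □

Finally, consider arbitrary methods based on the subproblems of Step 2. Let $Q$ be the ball of diameter $d_Q$ about the origin, and let the constraint be constant and strictly satisfied, so that $v_P=v_D=\min_Qf$. A *query* at $y\in Q$ returns the minimizers of $f+\frac\gamma2\|\cdot-y\|^2$ on $Q$, the value $f(y)$, and any derivatives of $f$ that exist at $y$.

**Proposition 4.3.** *Let $\gamma,\rho>0$ and $0<\beta<1$. For every method, possibly randomized, that makes $N$ queries and outputs $\hat y\in Q$, there is a function $f$ with $f+\frac\gamma2\|\cdot\|^2$ convex and $\rho(f)\le\rho$ such that*

$$f(\hat y)\ge v_P+\frac{1-\beta}2\,d_Q\sqrt{2\gamma\rho}-\rho$$

*with probability at least $1-2(N+1)\exp\big(-n\beta^2\rho/(4\gamma d_Q^2)\big)$.*

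*Proof.* Put $a=(1-\beta)\sqrt{2\gamma\rho}$ and $\tau=\beta\sqrt{\rho/(8\gamma)}$. Define a continuous function $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\begin{cases}-a,&t<-\tau,\\0,&|t|<\tau,\\-\min\{\gamma(t-\tau),a\},&t>\tau.\end{cases}$$

Then $\varphi(t)+\gamma t^2/2$ is convex. The function $\varphi(t)+at$ takes its values in $[-a\tau,\ a\tau+a^2/(2\gamma)]$, an interval that contains $0$ and has length at most $\rho$.

For a unit vector $w$, let $f_w(x)=\varphi(\langle w,x\rangle)$. It follows that $f_w+\frac\gamma2\|\cdot\|^2$ is convex, that $\rho(f_w)\le\rho$, and that $\min_Qf_w\le-ad_Q/2+\rho$.

If $|\langle w,y\rangle|<\tau$, then $f_w$ vanishes near $y$. So $y$ is a strict local minimizer of the convex function $f_w+\frac\gamma2\|\cdot-y\|^2$, and hence its only minimizer. The query at $y$ is therefore answered as for $f=0$.

Fix the random choices of the method, and consider the $N$ queries and the output that it produces for $f=0$. For $w$ uniform on the sphere and $y\in Q$, the standard bound on spherical caps ([3], Lemma 2.2) gives

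$$\Pr\big(|\langle w,y\rangle|\ge\tau\big)\le2\exp(-2n\tau^2/d_Q^2).$$

With the stated probability, all $N+1$ points thus satisfy $|\langle w,y\rangle|<\tau$. In that event the method behaves on $f_w$ as on $0$, and $f_w(\hat y)=0$. Averaging over the random choices yields a single $w$ with the required property. □

## 5. Applications and Comments

We give two situations in which Step 2 is a convex program and Theorem 3.3 goes beyond [2].

*Case 1: Oscillating perturbations of a convex program.* Let $F$ be $K$-convex and

$$f(x)=h(x)+\zeta^2\cos(\langle a,x\rangle/\zeta),$$

with $h$ convex, $\|a\|=1$ and $\zeta>0$. The choice $\gamma=1$ makes Step 2 convex for every $\zeta$, and $\rho(f)\le2\zeta^2$. The error allowed by (1) is at least $d_C^2/2$, however small $\zeta$ is. By (20), the error is at most $2\zeta^2+2\zeta d_C$.

*Case 2: Nonconvex matrix inequalities.* Let $K$ be a semidefinite or second order cone, and let $f$ and $F$ be twice continuously differentiable near $Q$. This includes bilinear matrix inequalities, which $(H)$ excludes. There are $\lambda_f,\lambda_F\ge0$ such that

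$$f+\tfrac{\lambda_f}2\|\cdot\|^2\qquad\text{and}\qquad\langle u,F\rangle+\tfrac{\lambda_F}2\|u\|\,\|\cdot\|^2\quad(u\in K_*)$$

are convex on $Q$. By Lemma 3.1, any $\gamma\ge\lambda_f+U\lambda_F$ makes every subproblem convex. Every iterate satisfies $\operatorname{dist}(F(y^k),-K)\le\rho_K(F)$, and (10), (11) and, for $\gamma>0$, (13) apply.

Some limits of these results should be stated.

- For $m=1$, the upper and lower iteration bounds differ by a logarithmic factor.
- The problems of Proposition 4.2 depend on $\delta$, and the runs use the freedom, allowed in [2], to take any optimal multiplier in Step 1. We claim no such lower bound for a particular selection rule.
- The iteration exponents describe **PECGM** itself, and other methods can have exponents independent of $m$ (see [5]). What Proposition 4.3 extends to every method using these queries is the error of order $d_Q\sqrt{\gamma\rho}$, for small $\rho/(\gamma d_Q^2)$, high dimension and subexponentially many queries.
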